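# Non-Convergence of Sinkhorn Descent via Particle Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn Descent (SD) computes a Sinkhorn barycenter by composing small maps drawn from a reproducing kernel Hilbert space. Its loss is known to decrease and its gradient to vanish. We ask whether its iterates converge, and answer this question for the quadratic cost and finitely many particles. Among the kernels $\exp(-\|x-y\|^p/2\sigma^p)$, $1\le p\le2$, in dimension at least two, convergence holds for all data if and only if $p<2$. For the Gaussian kernel we construct two sources in the plane and an open set of initializations from which the particles circle the origin forever, through an angle of order $\log t$. This happens although the loss is real analytic and decreases at every step. We also show that SD with the Gaussian kernel can converge to a strict saddle point, for open sets of sources and initializations. Both effects are caused by particles that merge in infinite time.

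## 1 Introduction

Shen, Wang, Ribeiro and Hassani [2020] look for the Sinkhorn barycenter as the image of an initial measure $\alpha^0$ under an unknown map. Their algorithm, Sinkhorn Descent, produces maps $\mathcal T^t$ and measures $\alpha^{t+1}=\mathcal T^t_\sharp\alpha^t$. The solution is introduced as the formal limit

$$\mathcal P=\lim_{t\to\infty}\mathcal P^t,\qquad \mathcal P^t=\mathcal T^t\circ\cdots\circ\mathcal T^0 .$$

They prove that a measure of stationarity, the Kernelized Sinkhorn Barycenter Discrepancy (KSBD), tends to zero. This does not show that $\mathcal P$ exists, or even that $\alpha^t$ converges.

There is a good reason to expect both. With $N$ particles and the quadratic cost, the loss is a coercive real analytic function of the positions, and SD is gradient descent preconditioned by a Gram matrix. Plain gradient descent with small steps on such a function always converges, and almost never to a strict saddle. However, the Gram matrix degenerates when particles meet. We show that this matters:

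- **Rough kernels converge.** If the RKHS is a Sobolev space of order strictly between $d/2$ and $d/2+1$, then $\mathcal P^t$ converges uniformly, for all sources and all initial positions. This covers the Laplace kernel and every $p<2$.
- **The Gaussian kernel need not converge.** For explicit rotation-invariant sources, and for all nearby rotation-invariant ones, an open set of initializations leads to infinitely many full turns. Neither $\alpha^t$ nor $\mathcal P^t$ has a limit.
- **The Gaussian kernel can stabilize saddles.** On the line, and without any symmetry, an open set of initializations can converge to a strict saddle.

These results are consistent with the theorems of Shen et al. They show that convergence of KSBD cannot be upgraded to convergence of the iterates under the assumptions made there.

**Notations.** The cost is $c(x,y)=\frac12\|x-y\|^2$, and the sources are compactly supported probability measures on $\mathbb R^d$. The iterates stay bounded by Lemma 1, so any large ball can serve as the ground set. Sources are called *close* if they are supported in a fixed large ball and close in the weak topology. We write $\mathcal H$ for the RKHS of a kernel $k$ with $k(y,y)\le1$, and $\|\psi\|$ for the norm of a field $\psi\in\mathcal H^d$. We set

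$$k_p(x,y)=\exp\big(-\|x-y\|^p/(2\sigma^p)\big),\qquad 1\le p\le2 .$$

These kernels are bounded and Lipschitz, as Shen et al. require. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

### 1.1 Related Work on Convergence of Iterates

Convergence of analytic gradient flows is due to Łojasiewicz [1984], and was extended to descent methods by Absil et al. [2005]. Avoidance of strict saddles is proved by Lee et al. [2016]. Neither result covers a preconditioner that degenerates in the limit. Our proof for rough kernels adapts the curve selection argument of Kurdyka [1998] to such a preconditioner. Bolte and Pauwels [2020] construct smooth convex data on which several standard methods fail to converge. In our example the cost and the kernel are the usual analytic ones, and only the sources are designed.

The Sinkhorn gradient flow without a kernel is studied by Hardion and Lacombe [2026] for Gaussian measures, and by He et al. [2026] for particles. The degeneracy considered here does not occur in that setting.

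The Gram matrix is also the cometric of landmark space in shape analysis. Habermann, Preston and Sommer [2025] characterize when collisions lie at infinite distance in that space, and for $k_p$ their criterion gives $p=2$. This is the same threshold as ours, but it does not decide convergence: a descent path may have infinite length in that metric and still converge, as in Theorem 3. Finally, our rotation is a geometric phase. The idea that a torque-free body turns by changing its shape comes from mechanics [Shapere and Wilczek, 1989].

## 2 Sinkhorn Descent with Finitely Many Particles

For $\gamma>0$ let $\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\langle c,\pi\rangle+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta)$. For $\mathbf x=(x_1,\dots,x_N)$ put $\alpha_{\mathbf x}=\frac1N\sum_j\delta_{x_j}$. The barycenter loss for the sources $\beta_1,\dots,\beta_n$ is

$$E(\mathbf x)=\frac1n\sum_{i=1}^n\Big[\mathrm{OT}_\gamma(\alpha_{\mathbf x},\beta_i)-\tfrac12\mathrm{OT}_\gamma(\alpha_{\mathbf x},\alpha_{\mathbf x})-\tfrac12\mathrm{OT}_\gamma(\beta_i,\beta_i)\Big].$$

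Let $f_{\alpha,\beta}$ be the Sinkhorn potential, extended to $\mathbb R^d$ by its optimality condition [Feydy et al., 2019]. Define

$$\xi_{\mathbf x}=\frac1n\sum_i f_{\alpha_{\mathbf x},\beta_i}-f_{\alpha_{\mathbf x},\alpha_{\mathbf x}},\qquad F_j=\frac1N\nabla\xi_{\mathbf x}(x_j),\qquad v_{\mathbf x}=\sum_jk(\cdot,x_j)F_j .$$

SD with step size $\eta$ is the iteration

$$x_j^{t+1}=\mathcal T^t(x_j^t),\qquad \mathcal T^t=\mathrm{id}-\eta v_t,\qquad v_t=v_{\mathbf x^t}.$$

Its KSBD is $\|v_t\|^2$. The reproducing property gives

$$\langle\psi,v_{\mathbf x}\rangle=\sum_j\psi(x_j)\cdot F_j\qquad(\psi\in\mathcal H^d).\tag{1}$$

Throughout, $0<\eta\le1/(1+4\log N)$.

**Lemma 1 (Regularity and Descent).** *The functions $E(\mathbf x)$ and $\nabla\xi_{\mathbf x}(y)$ are real analytic, also where particles coincide. They and their derivatives depend continuously on the sources, locally uniformly. Moreover $E$ is coercive, $\nabla_{x_j}E=F_j$, $\nabla^2E\preceq\frac{1+4\log N}{N}I$, and*

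$$E(\mathbf x^{t+1})\le E(\mathbf x^t)-\tfrac\eta2\|v_t\|^2 .\tag{2}$$

Inequality (2) is the descent lemma of Shen et al., with a step size suited to our setting. The proof is in Appendix A.

## 3 Methodology

**The Mechanism.** We first give the heuristic behind the construction. Suppose that a few particles fall into the same well of $\xi_{\mathbf x}$, and let $s$ be their variance. A smooth kernel sees their nearly opposite forces as a dipole of size $s$. Hence $\dot s\approx-s^2$ and $s\approx1/t$. The dipole also moves all the other particles, at a speed of order $1/t$, which is not summable.

If the sources are rotation-invariant, nothing opposes a rigid rotation. If the configuration has no mirror symmetry, the dipole can drive one. We therefore need a local minimum of $E$ that contains a collision and has no mirror symmetry.

**The Configuration.** Identify $\mathbb R^2$ with $\mathbb C$. Fix $N\ge102$ and set

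$$\varphi=\frac\pi{60},\qquad (N_0,N_1,N_2,N_3)=(N-100,20,60,20),\qquad r_a=\frac{\sin a\varphi}{\sin\varphi},\qquad \zeta_a=r_ae^{\mathrm i(a-1)\varphi}.$$

Then $\zeta_0=0$ and $\zeta_{a+1}-\zeta_a=e^{2\mathrm ia\varphi}$. Split the indices into blocks $I_0,\dots,I_3$ of sizes $N_a$, with $I_1\cup I_2\cup I_3=\{1,\dots,100\}$. In the configuration $\mathbf x^*$, the *central* particles $I_0$ sit at the origin. For $a\ge1$, the *ring* $I_a$ is the regular $N_a$-gon centered at $0$ with a vertex at $\zeta_a$.

Rings 1 and 3 lie at even multiples of $\varphi$, and ring 2 occupies all odd multiples. Consecutive blocks are at distance exactly $1$, and other pairs of blocks are at distance greater than $1.98$. The configuration is invariant under rotation by $6\varphi$. Complex conjugation preserves rings 1 and 2, but not ring 3.

**The Sources.** Let $S_0=\{0\}$. For $a\ge1$ let $S_a$ be the circle of radius $r_a\frac{\pi/N_a}{\sin(\pi/N_a)}$ about the origin. With this radius, each point of ring $a$ is the centroid of the arc of $S_a$ nearest to it. Let $\nu$ spread mass $N_a/N$ uniformly on each $S_a$. We take $n=2$ and

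$$\beta_1=\delta_0,\qquad\beta_2=(y\mapsto2y)_\sharp\nu .\tag{3}$$

**The Rotation Coefficient.** Let $k=k_2$, $z_0=0$, and $z_j=x_j^*$ for $1\le j\le100$. Let $K$ be the Gram matrix of these points, and define

$$\omega=K^{-1}z\in\mathbb C^{101},\qquad W=\sum_j\omega_jk(\cdot,z_j).$$

Thus $W$ is the kernel interpolant of the identity map: $W(z_j)=z_j$. By uniqueness, $W$ commutes with rotation by $6\varphi$. Consequently $\omega_0=0$, and the derivative of $W$ at $0$ is multiplication by a complex number $\mu(\sigma)$. Its imaginary part measures how much rotation the central dipole produces.

## 4 Analysis

### 4.1 Convergence under Rough Kernels

**Theorem 1 (Convergence).** *Suppose that $\mathcal H=H^{d/2+\lambda}(\mathbb R^d)$ with an equivalent norm, for some $0<\lambda<1$. For all $d$, $N$, $\gamma$, sources and initial positions, $\sum_t\|v_t\|<\infty$. Hence $\mathcal P^t$ converges uniformly on $\mathbb R^d$ to a map $\mathcal P$, and $\alpha^t$ converges to $\mathcal P_\sharp\alpha^0$, which has zero KSBD.*

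For $p<2$ the Fourier transform of $k_p$ is comparable to $(1+\|\cdot\|)^{-d-p}$ [Blumenthal and Getoor, 1960]. So the theorem applies with $\lambda=p/2$. It also applies to $(1-\epsilon)k_2+\epsilon k_1$ for every $\epsilon\in(0,1]$. The proof is in Appendix B.

### 4.2 Non-Convergence under the Gaussian Kernel

We need two lemmas, which are proved in Appendix C.

**Lemma 2 (Nonzero Rotation Coefficient).** *$\operatorname{Im}\mu(\sigma)\ne0$ for all but finitely many $\sigma>0$.*

Let $U_\delta$ be the compact set of all $\mathbf x$ with $\max_j|x_j-e^{\mathrm i\vartheta}x_j^*|\le\delta$ for some $\vartheta$.

**Lemma 3 (Locked Rings).** *Take the sources (3). There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and all sufficiently small $\gamma$, every minimizer $\mathbf x$ of $E$ over $U_{\delta_0}$ satisfies the following.*

1. *It lies in the interior of $U_\delta$.*
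2. *Its central particles coincide at a point $y_0$.*
3. *$\|\nabla^2\xi_{\mathbf x}(y_0)-hI\|<\delta h$, where $h=\frac12\operatorname{tr}\nabla^2\xi_{\mathbf x}(y_0)>0$.*

*For each such $\gamma$, the same holds for all sources sufficiently close to (3).*

**Theorem 2 (Perpetual Rotation).** *Let $d=2$, $N\ge102$ and $k=k_2$, with $\sigma$ outside the finite set of Lemma 2. Let $\gamma$ be sufficiently small, and let the sources be rotation-invariant and sufficiently close to (3). There is a nonempty open set of initial configurations from which:*

1. *the loss decreases to its limit at rate $O(1/t)$, and KSBD tends to zero;*
2. *the 100 ring particles stay at distance at least $1/2$ from the origin, and for large $t$ each has turned around it through a net angle between $C^{-1}\log t$ and $C\log t$, where $C=C(\sigma,N)$;*
3. *$\alpha^t$ has no weak limit, and $\mathcal P^t$ has no limit at the initial position of any ring particle.*

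The proof is in Appendix D. The sources may have smooth positive densities on a disc. If the particles are drawn independently from a density that is positive on the disc of radius 4, the failure has positive probability.

**Corollary.** *Fix $d\ge2$ and $\sigma>0$. SD with kernel $k_p$ converges for all $N$, $\gamma$, sources and initial positions if and only if $p<2$.*

Indeed, SD is unchanged when space, $\sigma$ and $\sqrt\gamma$ are scaled by a common factor, so Theorem 2 gives an example for every bandwidth. In higher dimensions, a plane that contains the sources and the particles is invariant.

### 4.3 Strict Saddles as Limit Points

Theorem 2 uses a continuous symmetry. The same dipole has a second effect that needs none: one merging pair can squeeze another pair together, even when separating the second pair would lower the loss.

**Theorem 3 (Attracting Saddle).** *Let $d=1$, $N=5$ and $k=k_2$. Take $\sigma$ sufficiently large, then $\gamma$ sufficiently small, then any two sources sufficiently close to*

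$$\beta_1=\delta_0,\qquad\beta_2=\tfrac15(2\delta_0+\delta_2+\delta_6+\delta_{10}).$$

*Then $E$ has a strict saddle $\mathbf x^\dagger$ near $(0,0,1,4,4)$ with $E(\mathbf x^\dagger)\ge\min E+1/6$. SD converges to $\mathbf x^\dagger$ from a nonempty open set of initial configurations.*

The proof is in Appendix E.

## 5 Broader Impact

Adding any positive multiple of the Laplace kernel to the Gaussian kernel guarantees that the transport map computed by particle SD exists. Our counterexamples are qualitative. The drift in Theorem 2 can be very slow, and we make no claim about how often either failure occurs in practice. We do not treat continuous initial measures, convergence of Gaussian SD in dimension one, or saddle avoidance for rough kernels.

## A Preliminaries on the Particle Objective

We use two standard dual formulas, which remain valid with repeated points. The first is the semi-dual

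$$\mathrm{OT}_\gamma(\alpha_{\mathbf x},\beta)=\max_{g\in\mathbb R^N}\ \frac1N\sum_jg_j-\gamma\int\log\Big(\frac1N\sum_je^{(g_j-c(x_j,y))/\gamma}\Big)d\beta(y).\tag{4}$$

The second is the symmetric dual. With $G_{jl}=e^{-c(x_j,x_l)/\gamma}$, it reads

$$B(\mathbf x):=-\tfrac12\mathrm{OT}_\gamma(\alpha_{\mathbf x},\alpha_{\mathbf x})=\frac\gamma N\min_{w>0}\Big[\tfrac12\sum_{j,l}G_{jl}w_jw_l-\sum_j\log w_j\Big]-\frac\gamma2(1+\log N).\tag{5}$$

At the minimizer, $P_{jl}=G_{jl}w_jw_l$ is a symmetric stochastic matrix. Since $G_{jj}=1$ and $G_{jl}\le1$, this gives $1/N\le w_j\le1$. The diagonal coupling shows that $0\le-2B\le\gamma\log N$.

### A.1 Proof of Lemma 1

The objective in (4) is analytic in $(\mathbf x,g)$, and also in $\mathbf x'$ when $\beta=\alpha_{\mathbf x'}$. It depends continuously on $\beta$, with all derivatives. Its Hessian in $g$ is $-1/\gamma$ times an average of covariance matrices of strictly positive probability vectors, so it is negative definite on $\{\sum g_j=0\}$.

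The implicit function theorem now gives analyticity and continuity of the maximizer, and hence of $E$ and $\nabla\xi$. The envelope theorem gives $\nabla_{x_j}E=F_j$. Coercivity holds because $B$ is bounded and the sources have compact support.

The function $\mathrm{OT}_\gamma(\alpha_{\mathbf x},\beta)-\frac1{2N}\sum\|x_j\|^2$ is a minimum of affine functions, so it is concave. Freezing $w$ in (5) gives a function that touches $B$ from above. Using $P_{jl}\le G_{jl}$, we obtain

$$\nabla^2B[u,u]\le\frac1N\sum_{j,l}P_{jl}\frac{c(x_j,x_l)}\gamma\|u_j-u_l\|^2\le\frac4N\sum_j\|u_j\|^2\sum_lP_{jl}\log\frac1{P_{jl}}\le\frac{4\log N}N\sum_j\|u_j\|^2 .$$

This proves the Hessian bound. Taylor's formula, (1), and the bound $\|v(x_j)\|\le\|v\|$ give (2). ∎

## B Proof of Theorem 1

Fix a closed ball $\mathcal B\subset\mathbb R^{dN}$ containing the iterates, and a rational $\lambda'\in[\lambda,1)$. For $\mathbf x\in\mathcal B$ define

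$$\Phi(\mathbf x)=\{u:\ \|u_j\|\le1,\ \|u_j-u_l\|\le\|x_j-x_l\|^{\lambda'}\ \text{for all }j,l\},\qquad\Gamma(\mathbf x)=\max_{u\in\Phi(\mathbf x)}\nabla E(\mathbf x)\cdot u .$$

**Step 1: $\Gamma(\mathbf x)\le C\|v_{\mathbf x}\|$ on $\mathcal B$.** By (1), it suffices to interpolate each $u\in\Phi(\mathbf x)$ by a field of norm at most $C$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For bounded $r$, scaling gives $\|\chi(\cdot/r)\|_{\mathcal H}\le Cr^{-\lambda}$.

Start from $\psi_1=u_1\chi(\cdot-x_1)$. Suppose that $\psi_{j-1}$ interpolates at the first $j-1$ points. Let $x_l$ be the nearest of these to $x_j$, at distance $r$. If $r=0$, then $u_j=u_l$ and we keep $\psi_{j-1}$. Otherwise set

$$\psi_j=\psi_{j-1}+\big(u_j-\psi_{j-1}(x_j)\big)\,\chi\big((\cdot-x_j)/r\big).$$

This preserves the earlier values. Since $\psi_{j-1}(x_l)=u_l$ and $\mathcal H$ embeds in $C^{0,\lambda}$, the coefficient has size at most $C(1+\|\psi_{j-1}\|)r^\lambda$. Thus $\|\psi_j\|\le C(1+\|\psi_{j-1}\|)$, and $\psi_N$ is the required field.

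**Step 2: a Łojasiewicz inequality for $\Gamma$.** Let $E_\infty=\lim E(\mathbf x^t)$ and $\Delta_t=E(\mathbf x^t)-E_\infty$. If some $\Delta_t$ is zero, the iteration stops by (2). Otherwise the set $\{\mathbf x\in\mathcal B:E(\mathbf x)=E_\infty+r\}$ is nonempty for all small $r>0$. Let $\Gamma_*(r)$ be the infimum of $\Gamma$ on it.

The functions $E|_{\mathcal B}$, $\Gamma$ and $\Gamma_*$ are globally subanalytic. We use two facts about this class [van den Dries and Miller, 1996]. A family of nonempty sets in the class admits a selection in the class. A bounded curve in the class is, for small $r>0$, a convergent power series in $r^{1/m}$ for some integer $m\ge1$. So we can choose such a curve $\mathbf x(r)$ with

$$E(\mathbf x(r))=E_\infty+r,\qquad\Gamma(\mathbf x(r))\le\Gamma_*(r)+r .$$

Put $\epsilon=(1-\lambda')/m$. Then $\|\mathbf x'(r)\|\le Cr^{\epsilon-1}$. Each difference $x_j-x_l$ vanishes identically, or has a nonzero limit, or has exact order $r^a$ with $a\ge1/m$. In the last case its derivative is $O(r^{a-1})$. In all three cases,

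$$\|x_j'-x_l'\|\le Cr^{\epsilon-1}\|x_j-x_l\|^{\lambda'} .$$

Hence $r^{1-\epsilon}\mathbf x'(r)/C\in\Phi(\mathbf x(r))$. Since $\nabla E\cdot\mathbf x'=1$, we get $\Gamma_*(r)\ge r^{1-\epsilon}/C-r$.

**Step 3: finite length.** Steps 1 and 2 give $\|v_t\|\ge\Delta_t^{1-\epsilon}/C$ for large $t$. By concavity and (2),

$$\Delta_t^\epsilon-\Delta_{t+1}^\epsilon\ge\epsilon\Delta_t^{\epsilon-1}\,\tfrac\eta2\|v_t\|^2\ge\eta\|v_t\|/C .$$

So $\sum\|v_t\|<\infty$. Since $\sup_y\|\mathcal P^t(y)-\mathcal P^{t-1}(y)\|\le\eta\|v_t\|$, the maps converge uniformly. The limit has zero KSBD by continuity of $\mathbf x\mapsto v_{\mathbf x}$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 2

Put $q=e^{-1/(2\sigma^2)}$, so that $K_{jl}=q^{|z_j-z_l|^2}$. The derivative of $k(\cdot,z)$ at $0$ in the direction $e$ is $q^{|z|^2}(\bar ze+z\bar e)/(2\sigma^2)$. Taking the complex-linear part gives

$$2\sigma^2\operatorname{Im}\mu=\sum_{j,l}q^{|z_j|^2}(K^{-1})_{jl}\operatorname{Im}(\bar z_jz_l).\tag{6}$$

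After multiplication by $\det K>0$, the right side is a finite real combination of real powers of $q$. By Descartes' rule of signs, it has finitely many zeros unless it vanishes identically.

For small $q$, expand $K^{-1}=\sum_m(I-K)^m$. Then (6) becomes an absolutely convergent sum over walks $j_0,\dots,j_m$ with distinct consecutive entries and $j_0\ne0$. A walk contributes

$$(-1)^m\,q^{\,|z_{j_0}|^2+\sum_{b=1}^m|z_{j_b}-z_{j_{b-1}}|^2}\operatorname{Im}(\bar z_{j_0}z_{j_m}).$$

The walks that avoid ring 3 sum to zero, by complex conjugation.

Now consider a walk that reaches ring 3, counting the initial step from the origin. It either skips a ring, at a cost of more than $1.98^2>3$ in the exponent, or makes at least three steps of length at least 1. So its exponent is at least 3, with equality only for three consecutive unit steps outward. Unit steps between rings change the polar angle by $\pm\varphi$. From $\zeta_1$, only two positive changes lead to a point of ring 3. The minimal walks are therefore the 20 rotations of $(\zeta_1,\zeta_2,\zeta_3)$.

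There are at most $101^{m+1}$ walks with $m$ steps, and their exponents grow at least linearly in $m$. Hence

$$2\sigma^2\operatorname{Im}\mu=20\,r_3\sin(2\varphi)\,q^3+o(q^3)\qquad(q\to0),$$

which is not identically zero. ∎

### C.2 Proof of Lemma 3

Here constants depend only on $N$, and "exponentially small" means $O(e^{-1/(C\gamma)})$. Since $\frac14|x|^2+\frac14|x-2y|^2=\frac12|x-y|^2+\frac12|y|^2$, the sources (3) give

$$E=A+B+\text{const},\qquad A(\mathbf x)=\mathrm{OT}_{\gamma/2}(\alpha_{\mathbf x},\nu).$$

A plan for $A$ is a family of functions $\pi_j\ge0$ with $\sum_j\pi_j=1$ and $\int\pi_j\,d\nu=1/N$. In these terms,

$$\begin{aligned}2A&=\min_\pi\sum_j\int\big[|x_j-y|^2+\gamma\log(N\pi_j)\big]\pi_j\,d\nu\\&=\max_g\ \frac1N\sum_jg_j-\gamma\int\log\Big(\frac1N\sum_je^{(g_j-|x_j-y|^2)/\gamma}\Big)d\nu .\end{aligned}\tag{7}$$

Let $\pi$ be the optimal plan. Its *leak* is $\ell=\sum_a\sum_{j\notin I_a}\int_{S_a}\pi_j\,d\nu$.

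**Step 1: the interaction between blocks.** Let $A^\circ\ge A$ be the value obtained from plans without leak. Its dual is (7) with the inner sum restricted to $j\in I_a$ when $y\in S_a$. Let $g^\circ$ be the maximizer with mean zero on each block.

We claim that $g^\circ\to0$ as $\mathbf x\to\mathbf x^*$ and $\gamma\to0$. The vector $g^\circ$ is bounded by the oscillation of the cost, and its limit points solve the unregularized block duals at $\mathbf x^*$. In each block the nearest-point assignment is feasible, hence optimal. Complementary slackness, at the origin and at the common endpoints of adjacent arcs, makes each limit constant on each block. This proves the claim.

For $y\in S_a$, direct computation gives

$$\min_{j\in I_a}|x_j^*-y|^2<0.23,\qquad\min_{j\notin I_a}|x_j^*-y|^2>0.98 .$$

Take $\delta_0$ and $\gamma$ small and $\mathbf x\in U_{\delta_0}$. At $g=g^\circ$, the terms with $j\notin I_a$ in the inner sum of (7) then total at most $Ne^{-0.71/\gamma}$ times the remaining terms.

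Lower the cost in (7) by $\gamma$ on all pairs that belong to different blocks. Testing with $\pi$ shows that the new value is at most $2A-\gamma\ell$. Testing its dual with $g^\circ$ shows that it is at least $2A^\circ-\gamma eNe^{-0.71/\gamma}$. For small $\gamma$ we conclude that

$$\ell\le e^{-0.7/\gamma},\qquad0\le A^\circ-A\le e^{-0.7/\gamma}.\tag{8}$$

Define $B^\circ$ by setting $G_{jl}=0$ between different blocks in (5). Let $\mathrm{sep}(\mathbf x)$ be the least distance between particles of different blocks. Both minimizers $w$ lie in $[1/N,1]^N$. Testing each problem with the minimizer of the other gives

$$\gamma N^{-3}e^{-\mathrm{sep}^2/(2\gamma)}\le B-B^\circ\le\gamma Ne^{-\mathrm{sep}^2/(2\gamma)}.\tag{9}$$

Both $A^\circ$ and $B^\circ$ are unchanged when the blocks are rotated separately.

**Step 2: convexity at the center.** Define the probability measures

$$Q_y\propto\sum_lw_le^{-|y-x_l|^2/(2\gamma)}\delta_{x_l},\qquad R_y(dy')\propto e^{2(y-x_j)\cdot y'/\gamma}\pi_j(y')\,\nu(dy').$$

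The second does not depend on $j$. Differentiating the potentials gives

$$\nabla\xi_{\mathbf x}(y)=\operatorname{mean}Q_y-\operatorname{mean}R_y,\qquad\gamma\nabla^2\xi_{\mathbf x}(y)=\operatorname{Cov}Q_y-2\operatorname{Cov}R_y.\tag{10}$$

Let $|y|\le\delta_0$, and decrease $\delta_0$ and then $\gamma$ if necessary. Taking $j\in I_0$ and using (8), we find $\|\operatorname{Cov}R_y\|\le e^{-0.6/\gamma}$. On the other hand, $Q_y$ gives particle $l$ mass at least $N^{-2}e^{-|y-x_l|^2/(2\gamma)}$. Write its covariance as a sum over pairs of particles, and keep the pairs in $I_0\times I_1$. This gives $\operatorname{Cov}Q_y\succeq e^{-0.55/\gamma}I$. Therefore

$$\nabla^2\xi_{\mathbf x}(y)\succ0\qquad\text{for all }|y|\le\delta_0,\ \mathbf x\in U_{\delta_0}.\tag{11}$$

We now fix $\delta_0$, also small compared with $\varphi$.

**Step 3: the rings become regular.** Take any sequence $\gamma\to0$, with minimizers $\mathbf x$. After rotations and passage to a subsequence, $\max_j|x_j-x_j^*|\le\delta_0$, $\mathbf x\to\mathbf x^\infty$, and $\pi_j\to\pi_j^\infty$ weak-$*$ in $L^\infty(\nu)$. Put

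$$b_j=N\int y\,\pi_j\,d\nu,\qquad\mathrm{Ent}(\pi)=-\sum_j\int\pi_j\log\pi_j\,d\nu\in[0,\log N].$$

Let $\pi^*$ be the nearest-point plan at $\mathbf x^*$, with the central atom shared equally. Its centroids are the points $x_j^*$. Use $\pi^*$ as a competitor in $E(\mathbf x)\le E(\mathbf x^*)$ and expand the squares:

$$\frac1N\sum_j\Big(|x_j-b_j|^2+|x_j^*|^2-|b_j|^2\Big)\le\gamma\big(\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi^*)\big)+2\big(B(\mathbf x^*)-B(\mathbf x)\big).\tag{12}$$

Among $[0,1]$-valued functions of given mass on a circle, the modulus of the centroid is maximized exactly by indicators of arcs. Hence $|b_j|\le|x_j^*|+C\ell$. The right side of (12) is $O(\gamma)$, so $x_j^\infty=\lim b_j$ has modulus $|x_j^*|$.

By the equality case, for $j\in I_a$ with $a\ge1$, the function $\pi_j^\infty$ is the indicator of an arc of $S_a$ of angle $2\pi/N_a$. These arcs tile $S_a$, because $\sum_j\pi_j^\infty=1$. So $x_j^\infty=e^{\mathrm i\vartheta_a}x_j^*$ on $I_a$, with $|\vartheta_a|\le C\delta_0$.

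For $j\in I_0$ we have $x_j^\infty=0$ and $\pi_j(0)\to1/N_0$. Weak convergence of $[0,1]$-valued functions to an indicator implies $L^1$ convergence. Therefore

$$\mathrm{Ent}(\pi)\to\mathrm{Ent}(\pi^*).\tag{13}$$

**Step 4: the rings lock.** Rotate each ring $a$ of $\mathbf x$ by $-\vartheta_a$, obtaining $\tilde{\mathbf x}\to\mathbf x^*$. The sum $A^\circ+B^\circ$ is unchanged, and eventually $E(\mathbf x)\le E(\tilde{\mathbf x})$. By (8) and (9),

$$\gamma N^{-3}e^{-\mathrm{sep}(\mathbf x)^2/(2\gamma)}\le\gamma Ne^{-\mathrm{sep}(\tilde{\mathbf x})^2/(2\gamma)}+e^{-0.7/\gamma}.$$

Since $\mathrm{sep}(\tilde{\mathbf x})\to1$, it follows that $\mathrm{sep}(\mathbf x^\infty)\ge1$.

In $\mathbf x^*$, each point of rings 1 and 3 has a neighbor in ring 2 at distance 1 on either side. A small nonzero relative rotation shortens one of these two distances. Hence $\vartheta_1=\vartheta_2=\vartheta_3$, which gives claim 1. In particular $\mathbf x$ is eventually a critical point, so $\nabla\xi_{\mathbf x}(x_j)=0$ for all $j$. Claim 2 follows from (11).

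**Step 5: the central well is nearly isotropic.** At both $\mathbf x$ and $\mathbf x^*$, the matrix $G$ equals 1 on the diagonal and on $I_0\times I_0$, and is exponentially small elsewhere. By (5), $B(\mathbf x^*)-B(\mathbf x)$ is exponentially small, and $w_j\to1$ for ring particles. With (13), the right side of (12) is now $o(\gamma)$. So $|b_j|=1+o(\gamma)$ for $j\in I_1$.

By (10), criticality says that $b_j=\operatorname{mean}Q_{x_j}$. This mean differs from $x_j$ by an exponentially small amount. For $j\in I_0$ we also have $b_j=O(\ell)$. Thus $|x_j-y_0|=1+o(\gamma)$ for all $j\in I_1$.

Consequently $Q_{y_0}$ gives each point of ring 1 the mass $(1+o(1))w_Ne^{-1/(2\gamma)}$, and gives rings 2 and 3 a total mass $o(e^{-1/(2\gamma)})$. By (10) and Step 2,

$$\gamma\nabla^2\xi_{\mathbf x}(y_0)=w_Ne^{-1/(2\gamma)}\big(10I+o(1)\big).$$

This gives claim 3. The sequence was arbitrary, so all three claims hold for every minimizer once $\gamma$ is small.

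Finally, fix such a $\gamma$ and perturb the sources. By Lemma 1, (11) persists and every new minimizer is close to an old one. Claim 1 therefore persists, claim 2 follows again from (11), and claim 3 persists because it is strict. ∎

## D Proof of Theorem 2

In this section $C$ and the constants in $O(\delta)$ depend only on $\sigma$ and $N$. We first fix a small $\delta<\delta_0/3$ in terms of these constants. We then take $\gamma$ and the sources as in Lemma 3. Last, we choose a small $\epsilon$, and $o(1)$ refers to $\epsilon\to0$ with everything else fixed.

**Step 1: a trapping region.** Let $E_*$ be the minimum of $E$ on $U_{\delta_0}$, and let $\mathcal M$ be the set of minimizers. Put $\Delta=E-E_*$ and $V=\{\mathbf x\in U_{\delta_0}:\Delta<\epsilon\}$.

As $\epsilon\to0$, the set $V$ shrinks to the compact set $\mathcal M$, on which $\nabla E=0$. For small $\epsilon$, therefore, $V$ is an open subset of $U_{2\delta}$ on which $\|v_{\mathbf x}\|\le\delta$. One step from $V$ stays in $U_{\delta_0}$ and does not increase $E$, so $V$ is invariant. We start SD at any point of $V$ with distinct particles.

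The loss is rotation-invariant and SD commutes with rotations. In Steps 2–4 we may thus assume that $\mathbf x\in V$ and $\max_j|x_j-x_j^*|\le2\delta$.

**Step 2: the central dipole.** Let $y_0$ be the mean of the central particles, and put $e_j=x_j-y_0$ for $j\in I_0$. Define

$$s=\sum_{I_0}|e_j|^2,\qquad h=\tfrac12\operatorname{tr}\nabla^2\xi_{\mathbf x}(y_0),\qquad D=\frac hN\sum_{I_0}e_je_j^\top,\qquad\tau=\operatorname{tr}D=\frac{hs}N .$$

Also put $\hat F_0=\sum_{I_0}F_j$, and $\hat F_j=F_j$ for $1\le j\le100$.

By Lemma 3, on $V$ we have $s=o(1)$ and $\|\nabla^2\xi_{\mathbf x}(y_0)-hI\|\le\delta h$, and $h$ has a positive lower bound. Taylor expansion of $\nabla\xi_{\mathbf x}$ at $y_0$ gives

$$F_j=\frac{\hat F_0}{N_0}+\frac hN\big(e_j+O(\delta)\sqrt s\big)\qquad(j\in I_0).$$

The vectors $F_j-\hat F_0/N_0$ sum to zero. When pairing them with $\psi(x_j)$ we may therefore subtract $\psi(y_0)$. For every field $\psi$ of class $C^2$ on the disc of radius 4, this yields

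$$\sum_{j=1}^N\psi(x_j)\cdot F_j=\sum_{j=0}^{100}\psi(z_j)\cdot\hat F_j+\operatorname{tr}\big(\nabla\psi(0)D\big)+O(\delta)\|\psi\|_{C^2}\big(|\hat F|+\tau\big).\tag{14}$$

The Gaussian RKHS embeds in $C^2$, and the functionals $\psi(z_j)$ and $\nabla\psi(0)$ are linearly independent on it. So some $\psi$ with $\|\psi\|\le C$ satisfies $\sum\psi(z_j)\cdot\hat F_j=|\hat F|$ and $\nabla\psi(0)=I$. For small $\delta$, (1) and (14) give

$$|\hat F|+\tau\le C\|v_{\mathbf x}\|.\tag{15}$$

**Step 3: the angle.** Define $Z(\mathbf x)=\sum_{l=1}^{100}\bar\omega_lx_l$. Then $Z(e^{\mathrm i\vartheta}\mathbf x)=e^{\mathrm i\vartheta}Z(\mathbf x)$, and $Z_*:=Z(\mathbf x^*)=\bar\omega^\top K\omega>0$. One step of SD changes $Z$ by

$$-\eta\sum_l\bar\omega_lv_{\mathbf x}(x_l)=-\eta\Big[\sum_j\overline{W(x_j)}F_j+O(\delta)\|v_{\mathbf x}\|\Big],$$

where we replaced $v_{\mathbf x}(x_l)$ by $v_{\mathbf x}(z_l)$.

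Rotation invariance of $E$ gives $\sum_j(\mathrm ix_j)\cdot F_j=0$. Hence

$$\operatorname{Im}\sum_j\overline{W(x_j)}F_j=\sum_j\psi(x_j)\cdot F_j,\qquad\psi=\mathrm i(W-\mathrm{id}).$$

This field vanishes at every $z_j$, and the symmetric part of $\nabla\psi(0)$ is $-(\operatorname{Im}\mu)I$. By (14) and (15), the sum equals $-\tau\operatorname{Im}\mu+O(\delta)\|v_{\mathbf x}\|$.

Let $\theta_t=\arg Z(\mathbf x^t)$, followed continuously along the steps. Since $Z(\mathbf x)=Z_*+O(\delta)$ and $\|v_{\mathbf x}\|\le\delta$,

$$\theta_{t+1}-\theta_t=\eta\big(\kappa\tau_t+O(\delta)\|v_t\|\big),\qquad\kappa=\operatorname{Im}\mu/Z_*\ne0.\tag{16}$$

**Step 4: the loss.** Let $\bar{\mathbf x}\in U_{2\delta}$ be obtained from $\mathbf x$ by merging the central particles at $y_0$. Integrate $\sum_{I_0}F_j\cdot e_j$ along the segment from $\bar{\mathbf x}$ to $\mathbf x$, using $\sum e_j=0$. This gives

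$$E(\mathbf x)-E(\bar{\mathbf x})=\big(\tfrac12+O(\delta)\big)\tau .$$

The Łojasiewicz inequality states that near any point of $\mathcal M$ one has $|E-E_*|^\rho\le C'|\nabla E|$, for some $\rho\in(0,1)$ and some $C'$. By compactness of $\mathcal M$,

$$0\le E(\bar{\mathbf x})-E_*\le o(1)\,|\nabla E(\bar{\mathbf x})|.$$

At $\bar{\mathbf x}$ the central forces are equal, so $|\nabla E(\bar{\mathbf x})|\le|\hat F(\bar{\mathbf x})|$. The function $\hat F$ is symmetric in the central particles, so its derivative at $\bar{\mathbf x}$ in the direction $(e_j)$ vanishes. Thus $|\hat F(\bar{\mathbf x})|\le|\hat F(\mathbf x)|+C'\tau$, where $C'$ may depend on $\gamma$ and the sources but not on $\epsilon$. Together with (15), for small $\epsilon$ we obtain

$$\tau/4\le\Delta\le\tau+\delta\|v_{\mathbf x}\|.\tag{17}$$

**Step 5: summation.** Put

$$L_T=\eta\sum_{t<T}\|v_t\|,\qquad J_T=\eta\sum_{t<T}\tau_t .$$

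Below, $O(1)$ denotes a quantity bounded in $T$.

The field $v_t$ is $C\|v_t\|$-Lipschitz, and $s=N_0^{-1}\sum_{j<l\in I_0}|x_j-x_l|^2$. Hence $s_{t+1}\ge(1-C\eta\|v_t\|)^2s_t>0$. By (17), $\Delta_T>0$ and

$$\log(1/\Delta_T)\le C_1L_T+O(1),\qquad C_1=C_1(\sigma,N).\tag{18}$$

By (15) and (17), $\Delta_t\le C\|v_t\|$. Then (2) gives $\Delta_{t+1}\le\Delta_t-\eta\Delta_t^2/C$, so $\Delta_T\le C/(\eta T)$. Since (2) also gives $\|v_t\|\to0$, claim 1 follows. Inserting this rate in (18) and (17) gives

$$L_T\ge C_1^{-1}\log T-O(1),\qquad J_T\le C\log T+O(1).\tag{19}$$

It remains to compare $L_T$ with $J_T$. At a step with $\|v_t\|\ge4C_1\Delta_t$, inequality (2) gives

$$\eta\|v_t\|\le\frac{\eta\|v_t\|^2}{4C_1\Delta_t}\le\frac{\Delta_t-\Delta_{t+1}}{2C_1\Delta_t}\le\frac1{2C_1}\log\frac{\Delta_t}{\Delta_{t+1}} .$$

By (18), these steps contribute at most $L_T/2+O(1)$ to $L_T$. At every other step, (17) gives $\|v_t\|\le8C_1\tau_t$, provided that $\delta\le1/(8C_1)$. Therefore

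$$L_T\le16C_1J_T+O(1).$$

With (19), this shows that $C^{-1}\log T\le J_T\le C\log T$ for large $T$. Summing (16) gives

$$\theta_T=(\kappa+O(\delta))J_T+O(1).$$

For $\delta$ small compared with $|\kappa|$, the angle $|\theta_T|$ is thus of exact order $\log T$.

Finally, $x_j^t=e^{\mathrm i\theta_t}x_j^*+O(\delta)$ for every $j$, which proves claim 2. The increments of $\theta_t$ tend to zero, so $\theta_t$ accumulates at both $0$ and $3\varphi$ modulo $2\pi$. Rotation by $3\varphi$ moves ring 1 to a fixed positive distance from all points of $\mathbf x^*$. For small $\delta$, the sequence $\alpha^t$ therefore has at least two accumulation points. Since $\mathcal P^t(x_j^0)=x_j^{t+1}$, claim 3 follows. ∎

## E Proof of Theorem 3

**Step 1: a kernel inequality.** For distinct points $z_1,z_2,z_3\in\mathbb R$ and $a\in\{1,3\}$, let $\psi_a$ be the orthogonal projection of $\partial_2k(\cdot,z_a)$ onto the functions in $\mathcal H$ that vanish at all three points. Put $M_{ab}=\psi_b'(z_a)=\langle\psi_a,\psi_b\rangle$. By linear independence, $M_{11}>0$.

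Take $z=(0,1,4)$. Then $\psi_1/M_{11}$ vanishes at $0,1,4$, has slope 1 at $0$, and lies in

$$e^{-y^2/(2\sigma^2)}\operatorname{span}\{1,\,y,\,e^{y/\sigma^2},\,e^{4y/\sigma^2}\}.$$

Form the successive divided differences of $u\mapsto e^{uy/\sigma^2}$ at the nodes $0,0,1,4$, and multiply the one of order $m$ by $\sigma^{2m}$. This gives a basis of the span that converges in $C^1_{\rm loc}$ to $y^m/m!$, $0\le m\le3$, as $\sigma\to\infty$. It is an instance of the flat limit of Driscoll and Fornberg [2002].

Hence $\psi_1/M_{11}\to y(y-1)(y-4)/4$, whose slope at $4$ is $3$. Fix $\sigma$ so large that

$$M_{31}>M_{11}>0\qquad\text{for all $z$ near }(0,1,4).\tag{20}$$

**Step 2: the saddle.** For the unperturbed sources, $E=A+B+\text{const}$ as in Appendix C.2, now with $\nu=\frac15(2\delta_0+\delta_1+\delta_3+\delta_5)$. Consider $\bar E(z)=E(z_1,z_1,z_2,z_3,z_3)$ on a small fixed neighborhood of $(0,1,4)$. Match the three blocks of particles with the sets $\{0\}$, $\{1\}$ and $\{3,5\}$.

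Here $g^\circ=0$ by symmetry. From each point of $\operatorname{supp}\nu$, the squared distance to any other block exceeds that to its own block by at least $0.9$. The argument for (8) therefore applies.

We next bound the Hessian of $\bar E$ from below. In the dual (7), absorb $x_j^2$ into $g_j$ and then freeze $g$. The resulting function touches $A$ from below, so

$$\nabla^2A[u,u]\ge\frac15\sum_ju_j^2-\frac2\gamma\int y^2\operatorname{Var}_{j\sim\pi(y)}(u_j)\,d\nu(y).$$

If $u$ is constant on blocks, the integral is $O(\ell|u|^2)$. By (5) and the implicit function theorem, $B/\gamma$ is a fixed smooth function of the entries of $G$ between blocks, near zero. Those entries tend to zero in $C^2$ as $\gamma\to0$. Thus $\nabla^2\bar E\succeq I/10$ for small $\gamma$.

As $\gamma\to0$, $A+B$ converges locally uniformly to $\frac12W_2^2(\alpha_{\mathbf x},\nu)$. So $\bar E$ has a local minimizer $z^\dagger\to(0,1,4)$, with $\Lambda=\nabla^2\bar E(z^\dagger)\succ0$. By permutation symmetry, the corresponding configuration $\mathbf x^\dagger$ is a critical point of $E$. Also $E(\mathbf x^\dagger)-E(0,0,1,3,5)\to1/5$.

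Put $h_a=\frac25\xi_{\mathbf x^\dagger}''(z_a^\dagger)$ for $a\in\{1,3\}$. This is the second derivative of $E$ in the direction $(1,-1)$ that splits pair $a$. We evaluate its sign by (10):

- At $z_1^\dagger$ we have $\operatorname{Var}Q\ge e^{-0.55/\gamma}$ and $\operatorname{Var}R=O(\ell)$, so $h_1>0$.
- At $z_3^\dagger$ we have $\operatorname{Var}Q\to0$ and $\operatorname{Var}R\to1$, so $h_3<0$.

Thus $\mathbf x^\dagger$ is a strict saddle. Fix a small $\gamma$. By Lemma 1 and the implicit function theorem, $z^\dagger$ and all these strict inequalities persist for nearby sources.

**Step 3: a normal form.** Write $\mathbf x=(z_1+e_1,z_1-e_1,z_2,z_3+e_3,z_3-e_3)$, and put

$$s_a=e_a^2,\qquad\varrho=|z-z^\dagger|+s_1+s_3 .$$

From now on $\psi_a$, $M$ and the Gram matrix $K$ refer to the points $z^\dagger$.

The map $\mathbf x\mapsto v_{\mathbf x}\in\mathcal H$ is smooth, is even in each $e_a$, and vanishes at $\mathbf x^\dagger$. The total forces on the blocks equal $\Lambda(z-z^\dagger)$, plus a linear function of $s$, plus $O(\varrho^2)$. Each pair also contributes a dipole $h_as_a\partial_2k(\cdot,z_a^\dagger)$. Since $\partial_2k(\cdot,z_a^\dagger)-\psi_a$ is a combination of the functions $k(\cdot,z_b^\dagger)$, we can write

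$$v_{\mathbf x}=\sum_{b=1}^3(\Lambda u)_b\,k(\cdot,z_b^\dagger)+h_1s_1\psi_1+h_3s_3\psi_3+O(\varrho^2),$$

where $u$ equals $z-z^\dagger$ plus a fixed linear function of $s$.

Denote one SD step by $+$. Then

$$z_a^+=z_a-\eta v_{\mathbf x}(z_a^\dagger)+O(\varrho^2),\qquad e_a^+=e_a\big(1-\eta v_{\mathbf x}'(z_a^\dagger)+O(\varrho^2)\big).$$

In particular $s^+-s=O(\varrho^2)$. So there are linear forms $\lambda_a$ such that

$$u^+=(I-\eta K\Lambda)u+O(\varrho^2),\qquad\log\frac{s_a^+}{s_a}=-\eta\lambda_a(u)-2\eta\sum_{b\in\{1,3\}}M_{ab}h_bs_b+O(\varrho^2).$$

The substitution $\tilde s_a=s_a\exp\big(-\lambda_a((K\Lambda)^{-1}u)\big)$ removes the term in $u$:

$$\log\frac{\tilde s_a^+}{\tilde s_a}=-2\eta\big(M_{a1}h_1\tilde s_1+M_{a3}h_3\tilde s_3\big)+O(\varrho^2).\tag{21}$$

**Step 4: an invariant open set.** The matrix $K\Lambda$ is self-adjoint and positive for the norm $|u|_\Lambda=(u^\top\Lambda u)^{1/2}$. Lemma 1 gives $\eta\Lambda\preceq\operatorname{diag}(2,1,2)/5$, so $\operatorname{tr}(\eta K\Lambda)\le1$. Hence $I-\eta K\Lambda$ has operator norm $q<1$ in this norm. Consider

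$$\Omega=\{0<\tilde s_1<\epsilon,\quad0<\tilde s_3<\rho\tilde s_1,\quad|u|_\Lambda<\tilde s_1\}.$$

This is a nonempty open set of configurations, and $\varrho=O(\tilde s_1)$ on it. Choose $\rho$ small and then $\epsilon$ small. By (20), (21) and $h_1>0$, on $\Omega$ we have

$$-C\tilde s_1\le\log\frac{\tilde s_1^+}{\tilde s_1}\le-\frac{\tilde s_1}C,\qquad\frac{\tilde s_3^+}{\tilde s_1^+}<\frac{\tilde s_3}{\tilde s_1},\qquad|u^+|_\Lambda\le q\tilde s_1+C\tilde s_1^2<\tilde s_1^+ .$$

So $\Omega$ is invariant, and $\tilde s_1\to0$ along every trajectory in it. Then $\varrho\to0$, that is, $\mathbf x^t\to\mathbf x^\dagger$. ∎
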